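# Distributed SGD with Error-Feedback: A Two-Fifths Law for Threshold Compression with Many Noisy Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard bounds for error-feedback with a deterministic compressor lose in extra rounds what compression saves per round. We prove a net saving for dist-EF-SGD when the workers round toward zero on a coarse grid and gradient noise dominates. The objective is smooth, bounded below and possibly non-convex. The noise is additive, i.i.d. over workers and rounds, and sub-Gaussian with a Gaussian component. Each partial derivative is at most $\tau^{-1/2}$ times the noise level of its coordinate, where $\tau$ is large. A worker then sends an $O(1/\tau)$ fraction of the coordinates. With sufficiently many workers, and up to a start-up term, the round complexity exceeds the uncompressed one by a factor of only $O(\tau^{2/5})$. Our bound is explicit in the number of workers and also covers contractive compression at the server. Counter-examples show that no constant learning rate gives an exponent below $2/5$ in the many-worker limit.

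**Index Terms.** Distributed SGD, error-feedback, threshold compression, communication complexity, relative entropy.

## I. Introduction

### A. Background

The dist-EF-SGD algorithm of Zheng et al. [1] compresses the messages between $M$ workers and a server, and carries each compression error into the next round. Phuong and Phong [2] repaired its analysis. Their theorem accepts any learning rate below $3/(2L)$, however strong the compression. Its compression term, however, forces a much smaller rate and does not improve with $M$.

This leaves open whether compression reduces the *total* communication. In the worst case over contractive compressors it does not: sending a $1/\tau$ fraction of the coordinates multiplies the $1/T$ term of the rate by $\tau$ [3].

Our starting point is that [2] bounds the averaged error by the errors of the individual workers, and that all workers are in the same state in its counter-examples. Gradient noise spreads these states out. Some workers are then close to the transmission threshold, and they report a change in the gradient quickly. We quantify this effect.

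### B. Our contributions

We study Algorithm 1. The workers use a deterministic quantizer $\mathcal T$, which rounds toward zero on a grid of width $\sqrt\tau$ times the noise level. The server uses any $\delta$-compressor $\mathcal C$.

> **Algorithm 1: dist-EF-SGD [1] with constant learning rate $\eta$.**
> Start from $x_0$, with $e_{0,i}=\tilde e_0=0$. For $t=0,\dots,T-1$:
> - Worker $i$ draws a stochastic gradient $g_{t,i}$. It sets $p_{t,i}=g_{t,i}+e_{t,i}$, sends $\Delta_{t,i}=\mathcal T(p_{t,i})$, and keeps $e_{t+1,i}=p_{t,i}-\Delta_{t,i}$.
> - The server sets $\tilde p_t=\frac1M\sum_i\Delta_{t,i}+\tilde e_t$, sends $\tilde\Delta_t=\mathcal C(\tilde p_t)$, and keeps $\tilde e_{t+1}=\tilde p_t-\tilde\Delta_t$.
> - All workers set $x_{t+1}=x_t-\eta\tilde\Delta_t$.

Let $F=f(x_0)-f^\star$, and let $o$ be uniform on $\{0,\dots,T-1\}$. The assumptions and the noise level $\sigma$ are defined in Section II. The known analysis uses only $\|e_{t,i}\|^2\le\tau\sigma^2$.

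**Theorem A (cf. [5]).** *Under Assumptions 1 and 2, without server compression and for $\eta\le c/L$,*
$$\mathbf E\|\nabla f(x_o)\|^2\le C\Big(\frac{F}{\eta T}+\frac{\eta L\sigma^2}{M}+\eta^2L^2\tau\sigma^2\Big).$$

**Limitation of Theorem A.** To reach $\epsilon^2\le\sigma^2/\tau$, this bound needs $\Omega(\tau LF/\epsilon^2)$ rounds, even with infinitely many workers. The factor $\tau$ cancels the saving per round. Our main result lowers it.

**Theorem 1.** *Let Assumptions 1–3 hold with $\tau\ge\tau_0$ and gradient-to-noise ratio $\gamma\in[\tau^{-1/2},\tau^{-3/10}]$. Let $\delta\ge1/\tau$ and $0<\eta\le c\delta/L$. Put*
$$B=\gamma^2\tau,\qquad \Lambda=\log(M\tau),\qquad S=B+(\eta L\tau)^{2/5}.$$
*For all $M,T\ge1$, each worker sends at most $CTd\sqrt B/\tau$ nonzero entries in expectation, and*
$$\mathbf E\|\nabla f(x_o)\|^2\le CS\Big(\frac{F}{\eta T}+\frac{\eta L\sigma^2}{M}+\frac{\eta^2L^2\tau\sqrt B\Lambda^3\sigma^2}{\delta^2M}+\frac{B\sigma^2\log\tau}{T}\Big).\tag{1}$$
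*The constants $c,C,\tau_0$ depend only on $\kappa$ in Assumption 2.*

Take $\gamma=\tau^{-1/2}$, $\delta=1$ and $\eta=c/L$. As $M\to\infty$, the bound becomes $O(\tau^{2/5}(LF+\sigma^2\log\tau)/T)$. When $LF\ge\sigma^2\log\tau$, the bound on total uplink traffic is therefore smaller than that of uncompressed SGD by a factor of order $\tau^{3/5}$. Corollary 1 gives the saving for finite $M$. Theorem 2 shows that the exponent $2/5$ is exact for constant learning rates in the many-worker limit.

### C. Paper roadmap

Section II gives the setting and supporting lemmas. Section III presents the counter-examples. Section IV bounds the averaged error, Section V proves an entropy inequality, and Section VI deduces Theorem 1.

### D. Related works

Threshold compression with accumulated errors goes back to Strom [4]. Our quantizer is his rule with several quanta allowed per message. The closest analysis is that of Sahu et al. [5].

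A second line of work treats all contractive compressors at once. It includes classical error-feedback [6], [7], EF21 and its momentum versions [8], [9], and tight worst-case analyses [10]. Huang et al. [3] prove the lower bound $\Omega(\sigma\sqrt{LF/(MT)}+LF/(\delta T))$ and nearly attain it. Their compressor, data and noise are adversarial, so Theorem 1 does not contradict them. A net saving for greedy compression is known when features are rare [11]. We know of no published one for deterministic thresholding on general smooth non-convex objectives.

A third line uses independent, randomized, unbiased compressors [12]–[14]. With enough workers these can avoid the slowdown altogether. Our subject is error-feedback with a deterministic, biased compressor.

Several ideas come from other fields:

- The fast response of desynchronized threshold units, and its square-root decay in frequency, are known for integrate-and-fire neurons [15], [16].
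- Lemma 1 uses the play operator of hysteresis theory [17].
- Lemma 2 uses the principle of dithering [18].
- Section V uses a storage function in the sense of Willems [19].

## II. Preliminaries

Positive constants $c,C$ depend only on $\kappa$ and may change between lines. We always take $\tau\ge\tau_0$, with $\tau_0$ sufficiently large. A bar denotes the average over workers, and $\pi h=\int h\,d\pi$.

### A. Compressors and assumptions

The server's operator satisfies $\mathbf E_{\mathcal C}\|\mathcal C(x)-x\|^2\le(1-\delta)\|x\|^2$ with $\delta\in(0,1]$. Any randomness it uses is fresh in each round.

**Assumption 1.** The function $f:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, and $f^\star=\inf f>-\infty$.

**Assumption 2.** We have $g_{t,i}=\nabla f(x_t)+\xi_{t,i}$ with i.i.d. vectors $\xi_{t,i}$. Coordinate $j$ has the law of $\sigma_j(z+v_j)$, where $\sigma_j>0$, $z\sim N(0,1)$ is independent of $v_j$, $\mathbf Ev_j=0$, and $\mathbf E\exp(v_j^2/\kappa^2)\le2$. We write $\sigma^2=\sum_j\sigma_j^2$.

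The noise may be skewed, and its coordinates may be dependent in any way.

**Assumption 3.** For all $x$ and $j$, $|\partial_jf(x)|\le\gamma\sigma_j$, where $\gamma\le\tau^{-3/10}$.

The workers' quantizer is
$$\mathcal T(p)_j=\theta_j\,\mathrm{sign}(p_j)\lfloor|p_j|/\theta_j\rfloor,\qquad \theta_j=\sqrt\tau\,\sigma_j.$$

### B. Supporting lemmas

Here and in Sections IV and V we fix one coordinate and divide it by $\sigma_j$. Put $\theta=\sqrt\tau$ and $a=\theta/2$.

A worker receives $u_t+\zeta_t$. The *drift* $u_t=\partial_jf(x_t)/\sigma_j$ lies in $[-\gamma,\gamma]$. The noise $\zeta=z+v$ has a density $\varphi$ with $ce^{-Cx^2}\le\varphi(x)\le Ce^{-|x|}$. Write
$$U_t=\sum_{s<t}u_s,\qquad N_t=\sum_{s<t}\zeta_s,\qquad Z_t=U_t+N_t.$$

Let $\mathrm{clip}$ be the projection onto $[-a,a]$. The *clipped walk* is
$$R_0=0,\qquad R_{t+1}=\mathrm{clip}(R_t+u_t+\zeta_t).$$
Let $P_u$ be its transition kernel under drift $u$. By compactness, $P_0$ has an invariant law $\pi^\star$. For any drift sequence define
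$$\pi_0=\pi^\star,\quad \pi_{t+1}=\pi_tP_{u_t},\quad m_t=\int r\,\pi_t(dr),\quad y_t=u_t+m_t-m_{t+1}.\tag{2}$$
For a random drift, these quantities are evaluated at its realized values. We will see that $m_t$ approximates the averaged error.

Let $[x]=\theta\lfloor x/\theta+1/2\rfloor$, and let $\mathrm{med}$ denote the median.

**Lemma 1.** *Put $\Pi_t=Z_t-R_t$. Almost surely, $e_t=Z_t-[\Pi_t]$ and*
$$\Pi_{t+1}=\mathrm{med}(Z_{t+1}-a,\ \Pi_t,\ Z_{t+1}+a).\tag{3}$$

*Proof.* Equation (3) restates the recursion for $R_t$. The sum of past messages, $D_t=Z_t-e_t$, lies in $\theta\mathbb Z$. Almost surely $Z_{t+1}\notin\theta\mathbb Z$, and its two grid neighbours are $[Z_{t+1}\pm a]$. Rounding toward zero moves $D_t$ to the nearer of these neighbours, so
$$D_{t+1}=\mathrm{med}([Z_{t+1}-a],D_t,[Z_{t+1}+a]).$$
Monotone maps commute with medians. Hence $D_t=[\Pi_t]$ by induction. ∎

Now restart the clipped walk at time $t-n$ from $\pm a$, with the same inputs. Call the results $R^\pm$ and $\Pi^\pm=Z-R^\pm$, and put $\Psi^\pm=Z_t-[\Pi_t^\pm]$. Monotonicity gives
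$$-\theta\le\Psi^-\le e_t\le\Psi^+\le\theta.\tag{4}$$

**Lemma 2.** *For a deterministic drift, $\Pr(R_t^+\ne R_t^-)\le Ce^{-cn/\tau}$. If also $\tau\le n\le t/2$, then $\Pi_t^\pm\bmod\theta$ has density at most $C/\theta$, and*
$$|\mathbf E\Psi^\pm-m_t|\le C\theta e^{-cn/\tau}.$$

*Proof.* The two walks merge during any block whose inputs sum to at least $\theta$ in absolute value. The sum over $\lceil\tau\rceil$ steps has an independent Gaussian part of variance at least $\theta^2$. It therefore lies in $(-\theta,\theta)$ with probability at most $0.8$. Disjoint blocks are independent, which proves the first claim.

The variable $\Pi_t^\pm$ is $N_{t-n}$ plus an independent term. The Fourier series of the wrapped Gaussian shows that its density modulo $\theta$ is $\theta^{-1}(1+O(e^{-cn/\tau}))$. Now $\Psi^\pm=R_t^\pm+(\Pi_t^\pm-[\Pi_t^\pm])$, and $x-[x]$ has mean zero over a period. Since $\mathbf ER_t^-\le m_t\le\mathbf ER_t^+$, the last claim follows. ∎

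In the next lemma $R\sim\pi^\star$, and $X=R+\zeta$ has density $\rho$. Put $V=-\log\rho$ and $W(r)=(1+a-|r|)^{-4}$.

**Lemma 3.**

*(a) We have $\rho\le C/a$ everywhere and $\rho\ge c/a$ on $[-a,a]$. Each subinterval of $[-a,a]$ of length $\ell\ge1$ has $\pi^\star$-mass between $c\ell/a$ and $C\ell/a$. Also $c/a\le\mathbf E(X-a)_+\le C/a$.*

*(b) For $r\in[-a,a]$ and $x\in\mathbb R$,*
$$|V'(x)|+|V''(x)|\le CW(r)(1+|x-r|)^6.$$

*Proof.* (a) Let $k(x)=\mathbf E(\zeta-x)_+-(-x)_+$. Then $0\le k\le Ce^{-|x|}$, and Jensen's inequality in $v$ gives $k\ge c$ on $[-1,1]$. Put
$$Q(x)=(k*\pi^\star)(x)=\mathbf E(X-x)_+-\mathbf E(R-x)_+.$$
Since $\mathrm{clip}(X)$ has law $\pi^\star$, the function $Q$ equals the constant $q_0=\mathbf E(X-a)_+$ on $[-a,a]$. Integrating over this interval gives $c\le aq_0\le C$.

The lower bound on $k$ now shows that unit intervals have mass at most $Cq_0$. For a large constant $C_0$, points farther than $C_0$ from $x\in[-a,a]$ thus contribute at most $q_0/2$ to $Q(x)$. Hence $\pi^\star[x-C_0,x+C_0]\ge c/a$. Convolving with $\varphi$ gives
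$$ca^{-1}e^{-C(|x|-a)_+^2}\le\rho(x)\le Ca^{-1}.\tag{5}$$
As $\pi^\star$ has density $\rho$ on $(-a,a)$, part (a) follows.

(b) From $k''=\varphi-\delta_0$, where $\delta_0$ is the point mass at zero, we get $\hat k(\omega)=(1-\hat\varphi(\omega))/\omega^2$. Since $|\hat\varphi|\le e^{-\omega^2/2}$, we have $|\hat k|\ge c/(1+\omega^2)$. All derivatives of $\hat k$ are bounded, and those of $\hat\varphi$ decay rapidly. So $\hat\varphi/\hat k$ is the Fourier transform of a Schwartz function $\lambda$, with seminorms bounded in terms of $\kappa$.

Thus $\rho=\lambda*Q$, and $\rho^{(i)}=\lambda^{(i)}*(Q-q_0)$ for $i=1,2$. The function $Q-q_0$ vanishes on $[-a,a]$ and is $O(1/a)$ elsewhere. Together with (5), this gives $|V'|+|V''|\le CW$ on $[-a,a]$.

For general $x$, we have $V'(x)=\mathbf E[z\mid X=x]$ and $V''(x)=1-\mathrm{Var}(z\mid X=x)$. Part (a) gives
$$\rho(x)\,\mathbf E[e^{z^2/4}\mid X=x]\le\mathbf Ee^{-(x-R-v)^2/4}\le C/a.$$
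By (5) and Jensen's inequality, $\mathbf E[z^2\mid X=x]\le C(1+(|x|-a)_+^2)$. The two estimates imply (b). ∎

We also use the following maximal inequality. A *bracket* is the set of functions lying between two given functions.

**Lemma 4 ([20, Theorems 2.14.2 and 2.14.5]).** *Let $\mathcal F$ be a class of functions bounded by $\theta$. Suppose that $\mathcal N(s)$ brackets of $L^2$-width $s\theta$ cover it. For $M$ i.i.d. samples, in outer expectation,*
$$\mathbf E\sup_{\Psi\in\mathcal F}|\bar\Psi-\mathbf E\Psi|^2\le\frac{C\theta^2}{M}\Big(\int_0^1\sqrt{1+\log\mathcal N(s)}\,ds\Big)^2.$$

## III. Counter-examples to a smaller exponent

**Theorem 2.** *Let $d=2$, $\xi_{t,i}\sim N(0,I)$, $\mathcal C(x)=x$ and $\tau\ge\tau_0$. For all $L,F_0>0$ there is $T_0$ with the following property. For every $T\ge T_0$ and every $\eta>0$, some $f$ satisfies Assumptions 1 and 3 with $\gamma=\tau^{-1/2}$, has $F\le F_0$, and obeys*
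$$\lim_{M\to\infty}\mathbf E\|\nabla f(x_o)\|^2\ge c\,\tau^{2/5}LF_0/T.$$

Replacing $(f,\eta)$ by $(\lambda f(\cdot/\lambda),\lambda\eta)$ preserves all gradients along a run from $x_0=0$. So it suffices to find, for every $\eta$, a $C$-smooth function with $F\le CF_0$ and limit at least $c\tau^{2/5}F_0/T$.

We first prescribe deterministic gradients $g_t^\circ$. Let $e_t^\circ$ be the error of a worker with inputs $g_t^\circ+\xi_t$, and define
$$x_t^\circ=-\eta\Big(\sum_{s<t}g_s^\circ-\mathbf Ee_t^\circ\Big).$$
We then build $f$ with $\nabla f(x_t^\circ)=g_t^\circ$ for $t<T$.

For such an $f$, induction shows that $x_t\to x_t^\circ$ in probability as $M\to\infty$. Indeed, the prescribed input sums almost surely avoid the grid. Each message therefore agrees with its prescribed counterpart with probability tending to one. Their difference is bounded, and the law of large numbers applies to the prescribed messages.

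In all three examples the first coordinate of $g_t^\circ$ is $-\epsilon$, where $F_0/T\le\epsilon^2\le\tau^{2/5}F_0/T$. Write $x_t^\circ=(\alpha_t,\beta_t)$ and $t_1=\lceil T/\tau\rceil$. Always $|\alpha_t-\eta\epsilon t|\le\eta\theta$. For $s,t\ge t_1/2$, (4) and Lemma 2 give
$$\alpha_t-\alpha_s=\eta\epsilon(t-s)+O(\eta\theta e^{-cT/\tau^2}).\tag{6}$$
For large $T$, it follows that $\alpha_t\le\alpha_{t_1}$ when $t\le t_1$. Later points increase by between $\eta\epsilon/2$ and $2\eta\epsilon$ per step. The gradients below tend to zero uniformly as $T\to\infty$, so Assumption 3 holds.

**Counter-example 1 ($\eta\le\tau^{-2/5}$).** Let $\epsilon^2=\tau^{2/5}F_0/T$ and $f(\alpha,\beta)=h(\alpha)$. Set $h'=-\epsilon$ up to $\alpha_{T-1}$. After that, let $h'$ rise with slope one to zero and stay there.

*Justification.* Every prescribed gradient has norm $\epsilon$, and $F\le\eta\epsilon(\epsilon T+\theta)+\epsilon^2\le CF_0$. ∎

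**Counter-example 2 ($\eta\ge1$).** Use the same $\epsilon$ and $f(\alpha,\beta)=h(\alpha)$, with
$$h'(\alpha)=-\Big(\epsilon-8\min_{t<T}|\alpha-\alpha_t|\Big)_++\sum_{t=t_1}^{T-2}\Big(\epsilon-8\Big|\alpha-\frac{\alpha_t+\alpha_{t+1}}2\Big|\Big)_+.$$

*Justification.* We have $h'(\alpha_t)=-\epsilon$. After $\alpha_{t_1}$, the integral of $h'$ between consecutive points is zero. Hence $F\le C\epsilon^2t_1\le CF_0$. ∎

**Counter-example 3 ($\tau^{-2/5}<\eta<1$).** Put
$$S_0=(\eta\tau)^{2/5},\quad \epsilon^2=\frac{F_0}{\eta T},\quad A=\epsilon\sqrt{S_0},\quad \omega=\frac{\eta}{\sqrt{S_0}},$$
so that $\sqrt{\omega\tau}=S_0$. Let $G(\alpha)=A(\cos s-\cos3s)$, where $s=(\alpha-\alpha_{t_1})_+/A$. Prescribe $g_t^\circ=(-\epsilon,G(\alpha_t))$.

*Justification.* We show that the second coordinate barely moves, although its drift $u_t=G(\alpha_t)$ has amplitude of order $A$.

Let $\mu_n$ be the probability that the stationary zero-drift walk is first clipped at its $n$-th step. Stationarity makes $\mu_n$ non-increasing. By Lemma 3(a),
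$$\mu_1+\dots+\mu_n\le\Pr\big(a-|R|\le\max_{k\le n}|N_k|\big)\le C\sqrt{n/\tau}.$$
Split the following sum at $1/\omega$ and apply Abel summation to the tail. For $\omega'\in\{\omega,3\omega\}$ and every $n$, this gives
$$\Big|\sum_{k\le n}\mu_ke^{i\omega'k}\Big|\le C/\sqrt{\omega\tau}=C/S_0.\tag{7}$$

At zero drift, $m_t=0$ and $\partial m_t/\partial u_s=\sum_{k>t-s}\mu_k$. At any drift and for $s\le s'$,
$$\frac{\partial^2m_t}{\partial u_s\partial u_{s'}}=\mathbf E[(\zeta_s\zeta_{s'}-1_{s=s'})R_t],$$
where the walk starts from $\pi^\star$. Subtracting from $R_t$ the walk restarted from zero at time $s+1$ leaves this expectation unchanged. Lemma 2 and Cauchy–Schwarz then bound it by $C\theta e^{-c(t-s)/\tau}$. Taylor's formula yields
$$U_t-m_t=\sum_{k=1}^t\mu_kU_{t-k+1}+O(\theta\tau^2A^2).$$
The remainder is $o(\epsilon)$ as $T\to\infty$.

By (6), up to exponentially small errors, $u_{t_1+n}=A(\cos\omega n-\cos3\omega n)$ and
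$$U_{t_1+n}=A\Big(\frac{\sin(\omega(n-1/2))}{2\sin(\omega/2)}-\frac{\sin(3\omega(n-1/2))}{2\sin(3\omega/2)}\Big).$$
For $t\le t_1$, symmetry gives $\beta_t=0$. For later $t$, Lemma 2 gives $\beta_t=-\eta(U_t-m_t)$ up to an exponentially small error. Thus (7) implies
$$|\beta_t|\le\frac{C\eta A}{\omega S_0}=C\epsilon,\qquad|\beta_{t+1}-\beta_t|\le C\eta\epsilon.\tag{8}$$

Choose $\chi$ with $\chi(\beta)=\beta$ on the range in (8), $|\chi|\le CA$, $|\chi'|\le1$ and $|\chi''|\le C/A$. Define
$$f(\alpha,\beta)=h(\alpha)+G(\alpha)\chi(\beta).$$
Set $h'=-\epsilon$ up to $\alpha_{t_1}$. At later points set $h'(\alpha_t)=-\epsilon-G'(\alpha_t)\beta_t$, and interpolate linearly. After $\alpha_{T-1}$, bring $h'$ to zero with slope $\pm1$ and keep it there.

Then $\nabla f(x_t^\circ)=g_t^\circ$. Since $|G'|\le4$ and $|G''|\le10/A$, (8) shows that $f$ is $C$-smooth and $|h'|\le C\epsilon$. Hence $F\le C\eta\epsilon^2T+CA^2\le CF_0$. The mean of $\|g_t^\circ\|^2$ is at least
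$$cA^2=c\eta^{-3/5}\tau^{2/5}F_0/T\ge c\tau^{2/5}F_0/T.$$
This completes the proof of Theorem 2. ∎

## IV. Bounding the averaged error

The workers are dependent, because their messages determine the drift. We handle this with a bound that is uniform over all drift paths.

**Theorem 3.** *Under the assumptions of Theorem 1, in each normalized coordinate,*
$$\mathbf E(\bar e_t-m_t)^2\le C\tau\big(\sqrt B\Lambda^3/M+e^{-ct/\tau}\big).$$

*Proof.* For $t\le4\tau$, use $|\bar e_t-m_t|\le2\theta$. Otherwise let $n=\min\{\lfloor t/2\rfloor,\lceil C_1\tau\Lambda\rceil\}$, with $C_1$ large.

View $\Psi^\pm$ as a function of one worker's noise, indexed by the path $(U_{t-n},\dots,U_t)$. This path is $\gamma$-Lipschitz. Shifting it by $\theta$ does not change $\Psi^\pm$, so we may assume that it starts in $[0,\theta)$. By (4) and Lemma 2,
$$|\bar e_t-m_t|\le\max_\pm\sup_U|\bar\Psi^\pm-\mathbf E\Psi^\pm|+C\theta e^{-cn/\tau}.\tag{9}$$

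Suppose a path is within $\varepsilon\le\theta$ of a fixed path in the supremum norm. By (3), their values of $\Pi_t^\pm$ differ by at most $\varepsilon$. Its function therefore lies in the bracket with endpoints
$$Z_t-\varepsilon-[\Pi_t^\pm+\varepsilon]\quad\text{and}\quad Z_t+\varepsilon-[\Pi_t^\pm-\varepsilon],$$
computed from the fixed path. The density bound in Lemma 2 shows that this bracket has $L^2$-width at most $C\sqrt{\varepsilon\theta}$.

Put $b=1+\gamma n/\theta\le C\sqrt B\Lambda$. The paths have an $\varepsilon$-net of logarithmic size $Cb\theta/\varepsilon$, by the usual grid for Lipschitz functions. Rounding each value gives another, of logarithmic size $Cn\log(Cb\theta/\varepsilon)$. Taking $\varepsilon=cs^2\theta$ gives
$$\log\mathcal N(s)\le C\min\{b/s^2,\ n\log(Cb/s)\}.$$
Splitting at $s=1/n$ bounds the integral in Lemma 4 by $C\sqrt b\,\Lambda$. Inserting this in (9) proves the theorem. ∎

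## V. An entropy inequality for the errors

The results of this section hold for every drift sequence in $[-\gamma,\gamma]$. For a law $\pi$ with bounded density $q=d\pi/d\pi^\star$, define
$$H(\pi)=\mathrm{KL}(\pi\|\pi^\star),\qquad I(\pi)=H(\pi)-\mathrm{KL}(\pi*\varphi\,\|\,\rho).$$
Thus $I$ is the relative entropy removed by one addition of noise. Each $\pi_t$ has a bounded density by (5). We write $H_t=H(\pi_t)$ and $I_t=I(\pi_t)$.

Partition $[-a,a]$ into consecutive intervals $J_1,\dots,J_n$ with lengths in $[1,2]$. Put $\|h\|_\Sigma=\sum_k\sup_{J_k}|h|$ and $W_\ell(r)=(1+(a-r)/\ell)^{-4}$.

**Lemma 5.** *Let $I=I(\pi)$.*

*(a) For bounded $h$, $|\pi h-\pi^\star h|\le C\|h\|_\Sigma\sqrt I$.*

*(b) If $\ell\ge1$, $\pi^\star h=0$ and $|h|\le W_\ell$, then*
$$|\pi h|\le C\ell^{3/2}\sqrt{I(a^{-1}+\sqrt I)}.$$
*The same holds with $W_\ell(-r)$ in place of $W_\ell(r)$.*

*Proof.* With $R,X$ as in Lemma 3, $I=\mathbf E\,\mathrm{Ent}(q(R)\mid X)$, where $\mathrm{Ent}(q)=\mathbf E[q\log q]-\mathbf Eq\log\mathbf Eq$. The inequality $q\log q\ge2(q-\sqrt q)$, applied after normalization, gives $\mathrm{Ent}(q)\ge\mathrm{Var}(\sqrt q)$.

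Two conditionally independent copies of $R$ given $X$ have density $\int\varphi(x-r)\varphi(x-r')\rho(x)^{-1}dx$ with respect to $\pi^\star\otimes\pi^\star$. This is at least $ca$ when $|r-r'|\le4$. Put $J_k^+=J_k\cup J_{k+1}$, with $J_n^+=J_n$, and
$$i_k=a\iint_{J_k^+\times J_k^+}\big(\sqrt{q(r)}-\sqrt{q(r')}\big)^2d\pi^\star d\pi^\star.$$
Then $\sum_ki_k\le CI$.

Let $q_k=\pi(J_k)/\pi^\star(J_k)$. Lemma 3(a) and Cauchy–Schwarz give
$$|q_k-q_{k+1}|+a\int_{J_k}|q-q_k|\,d\pi^\star\le Ca^2\iint_{J_k^+\times J_k^+}|q(r)-q(r')|\,d\pi^\star d\pi^\star\le Ca\sqrt{i_k\pi(J_k^+)},$$
where the first term is omitted for $k=n$.

Suppose $\pi^\star h=0$, and let $A_k=\int_{J_1\cup\dots\cup J_k}h\,d\pi^\star$. Summation by parts gives
$$\pi h=\sum_k\int_{J_k}h(q-q_k)\,d\pi^\star+\sum_{k<n}A_k(q_k-q_{k+1}).$$
Therefore
$$|\pi h|^2\le CI\sum_k\big(\sup_{J_k}|h|+a|A_k|\big)^2\pi(J_k^+).\tag{10}$$

For (a), apply (10) to $h-\pi^\star h$. Each factor in parentheses is at most $C\|h\|_\Sigma$.

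For (b), the square of that factor is at most $C\ell^2W_\ell$ on $J_k^+$. Part (a) gives $\pi W_\ell\le C\ell(a^{-1}+\sqrt I)$, which proves the bound. For the mirrored statement, estimate $A_k$ from the other end. ∎

**Theorem 4.** *There is $\beta\in[c,C]$, independent of the drift, such that for all $t$,*
$$\beta u_ty_t\ge H_{t+1}-H_t+\tfrac12I_t-Cu_t^2/a,\qquad y_t^2\le CI_t+Cu_t^2/a^2.$$

*Proof.* Define
$$\psi(r)=\mathbf EV(r+\zeta),\qquad Y(r)=\mathbf E[r+\zeta-\mathrm{clip}(r+\zeta)].$$
For $|r|\le a$ and $|s|\le1$, the functions $\psi',\psi'',Y,Y'$ at $r+s$ are all $O(W(r))$. This follows from Lemma 3(b) and the tails of $\zeta$. Put $p=a^{-1}+\sqrt{I_t}$. Lemma 5(a) gives $\pi_tW\le Cp$.

Clipping maps $\rho$ to $\pi^\star$ and cannot increase relative entropy. A shift preserves differential entropy. Hence
$$H_{t+1}\le H_t-I_t+\pi_t\big(\psi(\cdot+u_t)-\psi\big)\le H_t-I_t+u_t\pi_t\psi'+Cu_t^2p.\tag{11}$$
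By (2),
$$y_t=\pi_tY(\cdot+u_t)=\pi_tY+O(|u_t|p).\tag{12}$$

We now compare $\psi'$ with $Y$. Both have mean zero under $\pi^\star$, because $\pi^\star\psi'=-\int\rho'=0$ and $\pi^\star Y=\mathbf E[X-\mathrm{clip}(X)]=0$. If $R$ and $X$ have opposite signs, then $|X|\le|\zeta|$. Lemma 3(b) with $r=0$ therefore gives
$$\pi^\star(\psi'1_{r>0})=\mathbf E[V'(X)1_{X>0}]+O(a^{-4})=\rho(0)+O(a^{-4}).$$
Similarly, $\pi^\star(Y1_{r>0})=\mathbf E(X-a)_++O(a^{-4})$. By Lemma 3(a), the ratio $\beta$ of these two numbers lies in $[c,C]$.

The function $\psi'-\beta Y$ has zero $\pi^\star$-integral on each half of $[-a,a]$. Apply Lemma 5(b) with $\ell=1$ to each half. We obtain $|\pi_t(\psi'-\beta Y)|\le C\sqrt{I_tp}$. Now (11) and (12) give
$$H_{t+1}-H_t\le\beta u_ty_t-I_t+C|u_t|\sqrt{I_tp}+Cu_t^2p.$$
By Young's inequality, the last two terms total at most $I_t/2+Cu_t^2/a+Cu_t^4$. Since $u_t^2\le\tau^{-3/5}\le1/a$, the first claim follows. The second follows from (12) and $|\pi_tY|\le C\sqrt{I_t}$. ∎

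Theorem 4 shows that the decrease of the objective controls $\sum_tI_t$. The next lemma shows that $\sum_tI_t$ controls any persistent drift.

**Lemma 6.** *There is a constant $C_2$ with the following property. Let $1\le\ell\le a/C_2$, $K=\lceil\ell^2\rceil$ and $\hat u_t=K^{-1}\sum_{s=t}^{t+K-1}u_s$. Then*
$$\sum_{t<T-K}\hat u_t^2\le C\Big(\frac a\ell+\gamma^2a^2\Big)\sum_{t<T}I_t+C\gamma^2\sum_{t<T}u_t^2.$$

*Proof.* Fix a smooth non-decreasing $\Phi$ that equals zero on $(-\infty,-2]$ and one on $[-1,\infty)$. Put
$$\phi_\ell(x)=\Phi\Big(\frac{x-a}{\ell}\Big),\qquad \phi=\phi_\ell-\frac{\pi^\star\phi_\ell}{\pi^\star\phi_{C_2\ell}}\,\phi_{C_2\ell}.$$
Then $\pi^\star\phi=0$ and $\phi\circ\mathrm{clip}=\phi$. By Lemma 3(a), the ratio in this definition is $O(1/C_2)$. So for large $C_2$ we have $\alpha:=\int\rho\phi'\ge c/a$.

Let $h(r)=\mathbf E\phi(r+\zeta)-\phi(r)$ and $h_s(r)=\mathbf E\phi'(r+s+\zeta)$. By (2),
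$$\pi_{t+1}\phi-\pi_t\phi=\pi_th+\int_0^{u_t}\pi_th_s\,ds.\tag{13}$$
Stationarity gives $\pi^\star h=0$. We have $|\phi|\le CW_\ell$, and Taylor's formula with $\mathbf E\zeta=0$ gives $|h|\le C\ell^{-2}W_\ell$. Lemma 5(b) therefore yields
$$a\big(|\pi_th|+K^{-1}|\pi_t\phi|\big)\le C\sqrt{a/\ell}\,(\sqrt{I_t}+aI_t).$$
Also $\|h_s\|_\Sigma\le C$ and $|\pi^\star h_s-\alpha|\le C|s|/a$. By Lemma 5(a), the integral in (13) equals $\alpha u_t+O(\gamma\sqrt{I_t}+\gamma|u_t|/a)$.

Write $\langle b\rangle_t=b_t+b_{t+K}+K^{-1}\sum_{s=t}^{t+K-1}b_s$. Averaging (13) over $K$ steps gives $|\hat u_t|\le A_1+A_2$, where
$$A_1=C(\sqrt{a/\ell}+\gamma a)\langle\sqrt I\rangle_t+C\gamma\langle|u|\rangle_t,\qquad A_2=Ca\sqrt{a/\ell}\,\langle I\rangle_t.$$
Since also $|\hat u_t|\le\gamma$, we have $\hat u_t^2\le2A_1^2+2\gamma A_2$. Use Cauchy–Schwarz and $\gamma a\sqrt{a/\ell}\le a/\ell+\gamma^2a^2$, and sum over $t$. ∎

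## VI. Proving the convergence theorem

*Proof of Theorem 1.*

**Step 1: communication.** In a normalized coordinate, $\Delta_t$ and $e_{t+1}$ never have opposite signs. Hence
$$\mathbf E\Delta_t^2+\mathbf Ee_{t+1}^2\le\mathbf E(e_t+u_t+\zeta_t)^2\le\mathbf Ee_t^2+2\theta\gamma+C.$$
A nonzero message has $\Delta_t^2\ge\tau$, and $\theta\gamma=\sqrt B\ge1$. Summing over rounds and coordinates proves the first assertion.

**Step 2: a corrected iterate.** Return to vectors, multiplying coordinate $j$ of $m_t$ and $y_t$ by $\sigma_j$. Put $G_t=\nabla f(x_t)$ and $w_t=\bar e_t-m_t$. Then
$$\bar\Delta_t=y_t+\bar\xi_t+w_t-w_{t+1}.$$
We modify the virtual iterate of [1], [2], [6] by leaving the mean error $m_t$ uncorrected:
$$\hat x_t=x_t-\eta(w_t+\tilde e_t),\qquad \hat x_{t+1}=\hat x_t-\eta(y_t+\bar\xi_t).\tag{14}$$
Both $\hat x_t$ and $y_t$ are determined before the noise of round $t$ is drawn.

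Let $r_t=\|\nabla f(\hat x_t)-G_t\|$, and define
$$\mathcal G=\sum_{t<T}\mathbf E\|G_t\|^2,\quad \mathcal R=\sum_{t<T}\mathbf Er_t^2,\quad \mathcal D=\sum_{t<T}\mathbf E\Big[\|y_t\|^2+\sum_j\sigma_j^2I_{t,j}\Big].$$
Let $\mathcal E$ be $T$ times the expression in parentheses in (1). We must show that $\mathcal G\le CS\mathcal E$.

**Step 3: the size of the correction.** The compressor inequality and Young's inequality give
$$\mathbf E\|\tilde e_t\|^2\le\frac2\delta\sum_{s<t}(1-\delta/2)^{t-1-s}\,\mathbf E\|\bar\Delta_s\|^2.$$
By Theorem 3 and $\delta\ge1/\tau$,
$$\mathbf E\|w_t+\tilde e_t\|^2\le\frac C\delta\sum_{s<t}(1-\delta/2)^{t-1-s}\mathbf E\|y_s\|^2+\frac{C\tau\sigma^2}{\delta^2}\Big(\frac{\sqrt B\Lambda^3}M+e^{-ct/\tau}\Big).$$
Assumptions 1 and 3 give $r_t\le\min\{\eta L\|w_t+\tilde e_t\|,\,2\gamma\sigma\}$. The exponential term thus contributes to $\mathcal R$ at most
$$\sum_t\min\{C\tau\sigma^2e^{-ct/\tau},\,4\gamma^2\sigma^2\}\le CB\sigma^2\log\tau.$$
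Consequently
$$\mathcal R\le C(\eta L/\delta)^2\mathcal D+C\mathcal E.\tag{15}$$

**Step 4: descent.** Since $\|m_0\|\le a\sigma$, we have $f(\hat x_0)\le f(x_0)+\eta\gamma a\sigma^2$. Apply smoothness to (14), take expectations and sum. This gives
$$\sum_{t<T}\mathbf E\langle G_t,y_t\rangle\le C\mathcal E+\sqrt{\mathcal R\mathcal D}+\eta L\mathcal D.$$
Theorem 4 holds pathwise in each coordinate, with $H_0=0\le H_T$. The left side is therefore at least $c\mathcal D-C\mathcal G/a$. Using (15) and taking $\eta L/\delta$ small, we obtain
$$\mathcal D+\mathcal R\le C\mathcal E+C\mathcal G/a.\tag{16}$$

**Step 5: recovering the gradients.** Choose
$$\ell=\min\big\{a/C_2,\ (a/(\eta L)^2)^{1/5}\big\},\qquad K=\lceil\ell^2\rceil.$$
Then $\ell\ge1$, $K\le\tau$, and
$$a/\ell+\gamma^2a^2+(\eta LK)^2\le CS.\tag{17}$$
Balancing the first and third terms in (17) is the source of the exponent $2/5$.

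Let $\hat G_t=K^{-1}\sum_{s=t}^{t+K-1}G_s$. By (14),
$$\|G_s-G_t\|\le r_s+r_t+\eta L\Big\|\sum_{k=t}^{s-1}(y_k+\bar\xi_k)\Big\|.$$
The vectors $\bar\xi_k$ are independent and centered, so
$$\sum_{t<T-K}\mathbf E\|G_t-\hat G_t\|^2\le C\mathcal R+C\eta^2L^2\big(K^2\mathcal D+TK\sigma^2/M\big).$$
Lemma 6 gives $\sum_{t<T-K}\mathbf E\|\hat G_t\|^2\le CS\mathcal D+C\gamma^2\mathcal G$. The remaining indices contribute at most $K\gamma^2\sigma^2\le B\sigma^2$ to $\mathcal G$. Combining these bounds with (16) and (17) yields
$$\mathcal G\le CS\mathcal E+C(S/a+\gamma^2)\mathcal G.$$
Finally, $S/a\le4\tau^{-1/10}$ and $\gamma^2\le\tau^{-3/5}$. For $\tau\ge\tau_0$, the last term is at most $\mathcal G/2$. This proves (1). ∎

**Corollary 1 (round complexity).** *Let Assumptions 1–3 hold with $\tau\ge\tau_0$, $\gamma=\tau^{-1/2}$ and $\delta\ge1/\tau$. Given $\epsilon>0$, put $\nu=\Lambda^3\sigma^2/(\delta^2M\epsilon^2)$. A suitable constant learning rate gives $\mathbf E\|\nabla f(x_o)\|^2\le\epsilon^2$ whenever*
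$$T\ge C\big(\nu+\tau^{3/4}\nu^{1/4}+\tau^{2/5}\delta^{-3/5}\big)\frac{LF+\sigma^2\log\tau}{\epsilon^2}.$$

*Proof.* Set $x=\eta L\tau=c\min\{\delta\tau,\ \tau/\nu,\ (\tau/\nu)^{5/12}\}$. The two middle terms of (1) contribute at most $C\epsilon^2\nu(x+x^{12/5})/\tau$, which is at most $\epsilon^2/2$ for small $c$. The other two contribute at most
$$C\tau(x^{-1}+x^{-3/5})(LF+\sigma^2\log\tau)/T.$$
Substitute $x$. Then use $\delta^{-1}\le\tau^{2/5}\delta^{-3/5}$ and $\tau^{1-b}\nu^b\le\nu+\tau^{3/4}\nu^{1/4}$ for $b\in[1/4,1]$. ∎

**Remark 1 (total traffic).** In Corollary 1, suppose also that $\nu\le\tau$ and $LF\ge\sigma^2\log\tau$. Take the smallest admissible $T$. The expected number of nonzero entries sent by each worker is then
$$O\Big(\big((\nu/\tau)^{1/4}+(\delta\tau)^{-3/5}\big)\,\frac{dLF}{\epsilon^2}\Big)$$
for $\epsilon^2\le LF$. The usual guarantee for uncompressed SGD requires at least order $dLF/\epsilon^2$ entries. The saving therefore begins once $\nu\ll\tau$ and $\delta\tau\gg1$.

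## VII. Conclusion

Under dominant additive noise with a Gaussian component, error-feedback with deterministic threshold compression reduces the total uplink communication on smooth non-convex objectives. With many workers and no server compression, $\tau$-fold compression costs a factor $\Theta(\tau^{2/5})$ in rounds at the best constant learning rate, up to a start-up term. The finite-$M$ terms are not claimed to be tight. The analysis does not cover Top-$k$, heterogeneous data, noise laws that depend on the iterate, or varying learning rates.
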